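# The Regret–Violation Frontier of Projection-Free Online Convex Optimization with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to one logarithmic factor, the dimension-free regret and constraint violation attainable in online convex optimization with stochastic constraints when the domain is accessed through linear optimization. Slater's condition is not assumed. With one oracle call per round and a smooth expected constraint, we obtain $O(T^{3/4})$ regret and $O(\sqrt T\log T)$ violation. For non-smooth constraints that can be evaluated on a ball containing the domain, we obtain $O(T^{3/4+\beta})$ regret and $O(T^{3/4-\beta})$ violation for every $\beta\in[0,1/4)$, and we prove a matching lower bound. The previous regret and violation bounds were $(T^{4/5},T^{9/10})$ in the smooth case and $(T^{5/6},T^{11/12})$ in the non-smooth case. The results extend to multiple calls per round. When the losses are also stochastic, one call per round gives $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without smoothness.

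## 1 Introduction

In *online convex optimization (OCO)*, a learner repeatedly picks a point $x_t$ from a convex domain $\mathcal X$ and then learns a convex loss $f_t$. Many applications also involve a resource whose use has to balance only over the whole horizon. This is modeled by a *long-term constraint*:
$$\min_{x_1,\dots,x_T\in\mathcal X}\ \sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^T g_t(x_t)\le 0 .$$
If the convex functions $g_t$ are drawn independently from one unknown distribution, the problem is called OCO with *stochastic constraints* [3].

Standard methods project onto $\mathcal X$ in each round. On domains such as nuclear-norm balls and flow polytopes, minimizing a linear function is much cheaper. Lee, Ho-Nguyen, and Lee [1] gave the first algorithms for this problem that use only a *linear optimization oracle (LOO)*. With one call per round, their main theorem yields $O(T^{5/6+\beta})$ regret and $O(T^{11/12-\beta/2})$ violation, with somewhat better exponents for smooth functions. We know of no later improvement for general stochastic constraints.

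Two benchmarks have since been established. With one LOO call per round, the optimal dimension-free regret is $\Theta(T^{3/4})$, even without constraints [13, 14, 15]. With projections, $O(\sqrt T\log T)$ violation is possible without Slater's condition [6]. This raises the question of whether giving up projections must also increase the violation. We show that the answer depends on the smoothness of the constraint.

**Our Contributions**

1. We design a batched proximal method that attains the optimal regret $O(T^{3/4})$ with one call per round. If the expected constraint is smooth, its violation is $O(\sqrt T\log T)$, the order obtained with projections in [6]. The losses may be non-smooth and adaptive.

2. For non-smooth constraints, we design a splitting method with $O(T^{3/4+\beta})$ regret and $O(T^{3/4-\beta})$ violation for each $\beta\in[0,1/4)$. With $B$ calls per round and any $R\in[T^{3/4}B^{-1/4},T]$, it attains regret $O(R)$ and violation $O\big(T^{3/2}/(R\sqrt B)+\sqrt T\log T\big)$.

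3. For stochastic losses, the splitting method attains $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation with one call per round. Strong duality removes the logarithm.

4. We prove that the bounds in the first two items are optimal up to the factor $\log T$, even among randomized algorithms.

Table 1 compares these results with the main framework of [1].

| | Losses | Constraint | Calls per round | Regret | Violation | Regret, violation in [1] |
|---|---|---|---|---|---|---|
| Alg. 1 | Adversarial | Smooth | 1 | $T^{3/4}$ | $\sqrt T\log T$ | $T^{4/5+\beta},\ T^{9/10-\beta/2}$ † |
| Alg. 1 | Adversarial | Non-smooth | 1 | $T^{3/4}$ | $T^{3/4}\log T$ | $T^{5/6+\beta},\ T^{11/12-\beta/2}$ |
| Alg. 1 | Adversarial | Non-smooth | $T$ | $\sqrt T$ | $\sqrt T\log T$ | $T^{3/4+\beta},\ T^{7/8-\beta/2}$ |
| Alg. 2 | Adversarial | Non-smooth | 1 | $T^{3/4+\beta}$ | $T^{3/4-\beta}$ | $T^{5/6+\beta},\ T^{11/12-\beta/2}$ |
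| Alg. 2 | Stochastic | Non-smooth | 1 | $\sqrt T$ | $\sqrt T\log T$ | $T^{3/4+\beta},\ T^{7/8-\beta/2}$ † |
| Alg. 2 | Stochastic, SD | Non-smooth | 1 | $\sqrt T$ | $\sqrt T$ | $T^{5/6},\ T^{5/6}$ |

*Table 1: Orders of expected regret and violation. SD stands for strong duality. Bounds marked † require both the losses and the constraints to be smooth. Algorithm 1 needs no assumption beyond those of [1]. Algorithm 2 evaluates functions on a ball containing $\mathcal X$.*

Optimality always refers to bounds that do not depend on the dimension. In a fixed dimension, smaller regret is possible. For example, the second algorithm of [1] has dimension-dependent $O(\sqrt T)$ regret for smooth functions with $\sqrt T$ calls per round, and we do not improve that regret bound.

## 2 Related Work

**OCO with Long-Term Constraints.** Mahdavi, Jin, and Yang [2] introduced the problem for a fixed constraint. For stochastic constraints, Yu, Neely, and Wei [3] proved $O(\sqrt T)$ regret and violation under Slater's condition, which Wei, Yu, and Neely [4] weakened to boundedness of the multipliers. Sinha and Vaze [5] used an exponential potential for adversarial constraints. Yu, Lee, and Lee [6] built on it to obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for stochastic constraints with no regularity condition. All of these methods use projections.

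Our halving rule is a discrete counterpart of those exponential potentials. Its accounting resembles the reward doubling of Streeter and McMahan [7]. Like Castiglioni, Celli, and Kroer [8], we rely on primal-dual bounds that hold on subintervals.

**Projection-Free Online Learning and Optimization.** Hazan and Kale [9] obtained $O(T^{3/4})$ regret with one call per round. Hazan and Minasyan [10] obtained a dimension-dependent $O(T^{2/3})$ bound for smooth losses. Lower bounds of order $T^{3/4}$ appear in [13, 14, 15]. Aggarwal [13] covers randomized learners and all oracle budgets, and our lower bound adapts his construction.

For adversarial constraints, Garber and Kretzu [11] obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ violation. Wang, Wan, and Zhang [12] improved these to $O(T^{3/4})$ and $O(T^{3/4}\log T)$. These papers control the stronger measure $\sum_t[g_t(x_t)]_+$. However, their benchmark must satisfy every realized constraint, so they do not cover a benchmark that is feasible only in expectation.

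In offline non-smooth optimization, Thekumparampil et al. [16] and Asgari and Neely [17] attain optimal LOO complexity by evaluating functions outside the domain. The latter allow functional constraints, given exact constraint values and a Lagrange multiplier. Algorithm 2 borrows their splitting of the decision variable.

## 3 Online Convex Optimization with Stochastic Constraints

All norms are Euclidean, $[a]_+=\max\{a,0\}$, and $\Pi_S$ denotes projection onto $S$. Let $\mathcal Y\subset\mathbb R^d$ be the closed ball of radius $1/2$ about the origin. The domain $\mathcal X$ is compact and convex, with $0\in\mathcal X\subseteq\mathcal Y$. It is accessed through an oracle
$$\mathrm{LOO}(p)\in\operatorname*{argmin}_{x\in\mathcal X}p^\top x .$$
The horizon $T\ge2$ is known. At most $B$ calls are allowed in each round, where $1\le B\le T$ is an integer.

In round $t$, the learner plays $x_t\in\mathcal X$ and then observes $f_t$ and $g_t=g(\cdot,\omega_t)$. Let $\mathcal F_t$ be the history through round $t$. The samples $\omega_t$ are identically distributed, and $\omega_t$ is independent of $\mathcal F_{t-1}$. The loss $f_t$ may depend on the past and on $\omega_t$.

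Let $\bar g=\mathbb E[g(\cdot,\omega)]$, and suppose that $\mathcal X^*=\{x\in\mathcal X:\bar g(x)\le0\}$ is nonempty. As in [1, 3], we define
$$\operatorname{regret}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X^*}\sum_{t=1}^Tf_t(u),\qquad \operatorname{violation}(T)=\sum_{t=1}^Tg_t(x_t).$$

**Assumption 1 (Basic assumptions).** On $\mathcal X$, the functions $f_t$ and $g(\cdot,\omega)$ are convex, they have measurable subgradients $\nabla f_t$ and $\nabla g(\cdot,\omega)$ of norm at most $1$, and $|g(\cdot,\omega)|\le1$.

Other known bounds reduce to these by translation and scaling. We write $\nabla\bar g(x)=\mathbb E[\nabla g(x,\omega)]$, which is a subgradient of $\bar g$. The constants hidden in the $O(\cdot)$ bounds of Theorems 1–3 are absolute.

**Definition 1 (Smoothness).** The constraint is *$L$-smooth* if $\|\nabla\bar g(x)-\nabla\bar g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal X$.

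## 4 Batched Proximal Primal-Dual Frank-Wolfe

Algorithm 1 uses only the values and subgradients observed at the played points. It divides the first $2K\tau$ rounds into $2K$ blocks of length $\tau$ and plays $0$ in any remaining rounds. Two separate copies of the procedure below take the odd and the even blocks, respectively. Each copy computes its next point while the other one plays, so no round uses more than $B$ calls. This schedule is also used in [13].

> **Algorithm 1: Batched Proximal Primal-Dual Frank-Wolfe (one copy)**
>
> **Initialize:** $z_1=0$, $\lambda_1=0$, $w_1=\bar w$.
>
> **For** $k=1,\dots,K$:
>
> 1. Play $z_k$ for one block. Let $\ell_k$, $a_k$, $c_k$ be the block averages of $\nabla f_t(z_k)$, $\nabla g_t(z_k)$, $g_t(z_k)$.
> 2. Set $\hat g_k(x)=c_k+a_k^\top(x-z_k)$ and
> $$\Phi_k(x)=w_k\ell_k^\top x+\frac H2\|x-z_k\|^2+\max_{\lambda\in[0,1]}\Big\{\lambda\hat g_k(x)-\frac H2(\lambda-\lambda_k)^2\Big\}.$$
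> 3. **Primal update:** set $q_1=z_k$. For $i=1,\dots,B\tau$, compute
> $$v_i=\mathrm{LOO}(\nabla\Phi_k(q_i)),\quad \Gamma_i=\nabla\Phi_k(q_i)^\top(q_i-v_i),\quad q_{i+1}=q_i+\tfrac2{i+1}(v_i-q_i).$$
> Let $z_{k+1}$ be the first $q_i$ with the smallest $\Gamma_i$.
> 4. **Dual update:** $\lambda_{k+1}=\Pi_{[0,1]}\big(\lambda_k+\hat g_k(z_{k+1})/H\big)$.
> 5. Pass $c_k$ to the halving rule (Definition 2) to obtain $w_{k+1}$.

Steps 2–4 are a linearized proximal method of multipliers [18]. The subproblems are solved by Frank-Wolfe steps, as in conditional gradient sliding [19]. The required gradient is explicit:
$$\nabla\Phi_k(x)=w_k\ell_k+H(x-z_k)+\Pi_{[0,1]}\big(\lambda_k+\hat g_k(x)/H\big)\,a_k. \tag{1}$$

To see why the violation can be smaller than the regret, take $B=1$. For smooth stochastic optimization, batches of size $\sqrt T$ preserve the $\sqrt T$ rate [20], and the gradient noise of such a batch has size $T^{-1/4}$. We give the loss a weight of the same order. The adversary then disturbs the constraint no more than the sampling noise does, while the regret is multiplied by $T^{1/4}$.

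A fixed weight is not enough, because violating the constraint may produce large negative regret. We therefore reduce the weight whenever violation accumulates.

**Definition 2 (Halving rule).** The rule has parameters $\bar w>0$ and $A\ge1$, and it receives vectors $c_1,\dots,c_n\in[-1,1]^\nu$. It starts with $w_1=\bar w$ and $Z=0$. On receiving $c_k$, it adds $c_k$ to $Z$. If some coordinate of $Z$ is then at least $4A$, it sets $w_{k+1}=w_k/2$ and resets $Z$ to $0$. Otherwise, it sets $w_{k+1}=w_k$.

For $j\ge0$, we call the interval $I_j=\{k\le n:w_k=2^{-j}\bar w\}$ *phase $j$*. Let $N\ge1$ be the number of nonempty phases, and let $P_j=\mathbb P(N>j)$.

**Lemma 4.1.** *Every coordinate of every partial sum of $c_1,\dots,c_n$ is at most $5AN$. Moreover, suppose that bounded random affine functions $r_1,\dots,r_n$ on $\mathcal X^*$ satisfy*
$$\mathbb E\Big[\max_{u\in\mathcal X^*,\ \lambda\in[0,1]^\nu}\ \sum_{k\in I_j}\big(w_kr_k(u)+\lambda^\top c_k\big)\Big]\le AP_j\qquad\text{for all }j\ge0. \tag{2}$$
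*Then*
$$\mathbb E\Big[\max_{u\in\mathcal X^*}\sum_{k=1}^nr_k(u)\Big]\le\frac A{\bar w}\big(3-\mathbb E[2^N]\big). \tag{3}$$

Inequality (3) bounds both the regret and the number of phases. With $\kappa=(BT)^{1/4}$, we set
$$\tau=\Big\lceil\sqrt{T/B}\Big\rceil,\qquad K=\Big\lfloor\frac T{2\tau}\Big\rfloor,\qquad \bar w=\frac H\kappa,\qquad A=15H. \tag{4}$$
We take $H=\max\{2L,\sqrt B\}$ for an $L$-smooth constraint and $H=\kappa$ in the non-smooth case.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with parameters (4) makes at most $B$ oracle calls per round and guarantees*
$$\mathbb E[\operatorname{regret}(T)]\le64\,T^{3/4}B^{-1/4},$$
$$\mathbb E\big[[\operatorname{violation}(T)]_+\big]=\begin{cases}O\big((1+L)\sqrt T\log T\big)&\text{in the $L$-smooth case},\\ O\big(T^{3/4}B^{-1/4}\log T\big)&\text{in the non-smooth case}.\end{cases}$$

## 5 Damped Primal-Dual Splitting for Non-Smooth Constraints

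For non-smooth constraints, a smaller violation has to be paid for with regret (Section 7). Algorithm 2 makes this exchange at the optimal rate. It evaluates $g_t$ at one point of $\mathcal Y$ per round, which requires an assumption of the kind used in [16, 17].

**Assumption 2 (Enclosing ball).** The conditions on $g$ in Assumption 1 hold on $\mathcal Y$.

> **Algorithm 2: Damped Primal-Dual Splitting**
>
> **Initialize:** $x_0=\bar y_0=y_1=p_{1,1}=0\in\mathbb R^d$, $\lambda_1=0\in\mathbb R^2$, $w_1=1$.
>
> **For** $t=1,\dots,T$:
>
> 1. **Oracle calls:** for $i=1,\dots,B$, compute
> $$v_{t,i}=\mathrm{LOO}(p_{t,i}),\qquad p_{t,i+1}=\Pi_{\{\|p\|\le1\}}\big(p_{t,i}+\sigma_t(v_{t,i}-y_t)\big).$$
> Set $p_{t+1,1}=p_{t,B+1}$. Let $\bar v_t$, $\bar p_t$, $h_t$ be the averages over $i\le B$ of $v_{t,i}$, $p_{t,i}$, $p_{t,i}^\top(v_{t,i}-y_t)$.
> 2. **Averaging:** set
> $$x_t=x_{t-1}+\frac{\bar v_t-x_{t-1}}{m_t},\qquad \bar y_t=\bar y_{t-1}+\frac{y_t-\bar y_{t-1}}{m_t},\qquad e_t=y_t-\bar y_t.$$
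> 3. Play $x_t$. Set $\ell_t=\nabla f_t(x_t)$, $a_t=\nabla g_t(y_t)$, and $c_t=(g_t(y_t),h_t)$.
> 4. **Primal update:** $y_{t+1}=\Pi_{\mathcal Y}(y_t-\eta G_t)$, where $G_t=w_t(\ell_t+\rho e_t)+\lambda_{t,1}a_t-\lambda_{t,2}\bar p_t$.
> 5. **Dual update:** $\lambda_{t+1}=\Pi_{[0,1]^2}(\lambda_t+\eta c_t)$.
> 6. Pass $c_t$ to the halving rule to obtain $w_{t+1}$.

For an integer $1\le\tau\le T$, the parameters are
$$m_t=\min\Big\{\frac{t+1}2,\tau\Big\},\quad \sigma_t=\frac1{\sqrt{Bm_t}},\quad \eta=\frac1{2\sqrt T},\quad \rho=\sqrt{\frac T\tau},\quad \bar w=1,\quad A=9\sqrt T. \tag{5}$$
The only projections are onto balls and a square. The played point is a convex combination of oracle answers, so it lies in $\mathcal X$.

The auxiliary sequence $y_t$ faces two long-term constraints. The first is $g_t$. The second is $h_t$, which forces the moving averages $x_t$ and $\bar y_t$ to stay close. Since $\bar g$ does not change over time, convexity transfers the violation bound from $y_t$ to $\bar y_t$.

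This transfer fails for adversarial losses, because $\bar y_t$ lags behind $y_t$. The damping term $\rho e_t$ pulls $y_t$ toward its own average and limits the cost of the lag to $\sqrt{T\tau}$. A proximal term centered at a moving average appears, for a different purpose, in [21].

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 with parameters (5) makes $B$ oracle calls per round and guarantees*
$$\mathbb E[\operatorname{regret}(T)]=O\Big(\sqrt{T\tau}+\frac T{\sqrt{B\tau}}\Big),\qquad \mathbb E\big[[\operatorname{violation}(T)]_+\big]=O\Big(\frac T{\sqrt{B\tau}}+\sqrt T\log T\Big).$$
*In particular, for any $R\in[T^{3/4}B^{-1/4},T]$, the choice $\tau=\lceil R^2/T\rceil$ gives expected regret $O(R)$ and expected violation*
$$O\Big(\frac{T^{3/2}}{R\sqrt B}+\sqrt T\log T\Big).$$

Taking $B=1$ and $R=T^{3/4+\beta}$ with a fixed $\beta\in[0,1/4)$ gives violation $O(T^{3/4-\beta})$. At the regret $T^{5/6}$ of [1], the violation thus falls from $T^{11/12}$ to $T^{2/3}$.

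## 6 Stochastic Loss Functions

Now let $f_t=f(\cdot,\omega_t)$ have a finite mean $\bar f$, and let $x^*$ minimize $\bar f$ over $\mathcal X^*$. We say that *strong duality* holds with multiplier $\lambda^*\ge0$ if
$$\bar f(x)+\lambda^*\bar g(x)\ge\bar f(x^*)\qquad\text{for all }x\in\mathcal X. \tag{6}$$
In this setting the loss can be treated like the constraint, and damping is unnecessary. We run Algorithm 2 with
$$B=1,\qquad\tau=T,\qquad\rho=0,\qquad\ell_t=\nabla f_t(y_t), \tag{7}$$
and with the remaining parameters as in (5).

**Theorem 3.** *Suppose that the losses are stochastic and that the conditions of Assumption 1 on both $f$ and $g$ hold on $\mathcal Y$. Then Algorithm 2 with (7) guarantees*
$$\mathbb E[\operatorname{regret}(T)]=O(\sqrt T),\qquad\mathbb E\big[[\operatorname{violation}(T)]_+\big]=O(\sqrt T\log T).$$
*If (6) holds, then also $\mathbb E[\operatorname{violation}(T)]=O\big(\sqrt T\log(2+\lambda^*)\big)$. The algorithm does not need to know $\lambda^*$.*

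## 7 Lower Bounds

We consider arbitrary, possibly randomized, algorithms that learn about $\mathcal X$ only through the oracle. They see the whole functions $f_t$ and $g_t$ after round $t$ and may perform unlimited computation. They must play in $\mathcal X$ almost surely, for every instance and every exact oracle.

**Theorem 4.** *Suppose that an algorithm makes at most $Q\ge1$ oracle calls in total and has expected regret at most $R$ on every instance satisfying Assumptions 1 and 2, in every dimension.*

*(a) If $Q\le T^2$, then $R\ge T/(272\,Q^{1/4})$.*

*(b) If $\sqrt T\le R\le T/192$, then on some instance with oblivious linear losses and a deterministic constraint,*
$$\mathbb E[\operatorname{violation}(T)]\ge\frac{T^2}{192^2\,R\sqrt Q}.$$

*(c) If $R\le T/8$, then $\mathbb E[\operatorname{violation}(T)]\ge\sqrt T/16$ on some instance with a fixed linear loss and linear constraints.*

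Part (a) is known [13], and part (c) is a standard two-point argument. We include them for completeness. Their proofs use only linear constraints, so with $Q=BT$ they show that the smooth case of Theorem 1 is optimal up to $\log T$ for fixed $L$.

Part (b) is the new trade-off. Together with (a) and (c), it matches Theorem 2 except for the logarithm multiplying $\sqrt T$. In particular, the curve $(T^{3/4+\beta},T^{3/4-\beta})$ is optimal up to constants for every fixed $\beta\in[0,1/4)$.

We leave open whether the logarithm is necessary, and whether the whole curve is attainable without Assumption 2.

## Appendix A: Performance Analysis of Algorithm 1

### A.1 The Halving Rule

**Proof of Lemma 4.1.** Within a phase, each coordinate of $Z$ stays below $4A+1\le5A$. This proves the first claim.

The maximum in (2) separates into a maximum over $u$ and a maximum over $\lambda$. The latter is nonnegative. It is at least $4A$ when $N>j+1$, because phase $j$ then ended by reaching the threshold. Hence
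$$\mathbb E\Big[\max_{u\in\mathcal X^*}\sum_{k\in I_j}r_k(u)\Big]\le\frac A{\bar w}\,2^j(P_j-4P_{j+1}).$$
Let $S=\sum_{j\ge0}2^jP_j=\mathbb E[2^N]-1$, which is finite since $N\le n$. As $P_0=1$,
$$\sum_{j\ge0}2^j(P_j-4P_{j+1})=S-2(S-1)=3-\mathbb E[2^N].$$
The maximum of a sum is at most the sum of the maxima, so (3) follows. ∎

The next lemma handles the random endpoints of the phases.

**Lemma A.1.** *Let $(c_k)$ be adapted to a filtration $(\mathcal G_k)$. Let $(M_k)$ be a bounded scalar or vector martingale difference sequence with $\mathbb E[\|M_k\|^2\mid\mathcal G_{k-1}]\le s^2$. Then*
$$\mathbb E\sum_{k\in I_j}M_k=0,\qquad\mathbb E\sum_{k\in I_j}\|M_k\|^2\le ns^2P_j,\qquad\mathbb E\Big\|\sum_{k\in I_j}M_k\Big\|\le s\sqrt n\,P_j.$$

*Proof.* The event $\{k\in I_j\}$ belongs to $\mathcal G_{k-1}$ and is contained in $\{N>j\}$. This gives the first two claims. By orthogonality of martingale differences, $\sum_{k\in I_j}M_k$ has second moment at most $ns^2P_j$. This sum vanishes outside $\{N>j\}$, so Cauchy–Schwarz bounds its expected norm by $\sqrt{P_j}\sqrt{ns^2P_j}$. ∎

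### A.2 Regret and Violation: Proof of Theorem 1

Fix one copy and assume $K\ge1$. The parameters (4) satisfy
$$H\ge\sqrt B\ge1,\qquad \bar w\le H,\qquad K\le\frac{\kappa^2}2,\qquad\frac K\tau\le\frac B2\le\frac{H^2}2. \tag{8}$$
Put $\varepsilon=0$ in the smooth case and $\varepsilon=4/H$ in the non-smooth case. Then, for $x,x'\in\mathcal X$,
$$\bar g(x')\le\bar g(x)+\nabla\bar g(x)^\top(x'-x)+\frac H4\|x'-x\|^2+\varepsilon. \tag{9}$$
In the smooth case this follows from $H\ge2L$. In the non-smooth case, the linearization error is at most $2\|x'-x\|\le\frac H4\|x'-x\|^2+\frac4H$.

We first record the standard bound on the Frank-Wolfe gap, following [19].

**Lemma A.2.** *For all $u\in\mathcal X$, we have $\nabla\Phi_k(z_{k+1})^\top(z_{k+1}-u)\le\delta:=12H/(B\tau)$.*

*Proof.* The function $\Phi_k$ is convex. By (1) and (8), its gradient is $2H$-Lipschitz and has norm at most $3H$ on $\mathcal X$. Let $\phi_i=\Phi_k(q_i)-\min_{\mathcal X}\Phi_k$. Then $\phi_i\le\Gamma_i$ and $\phi_1\le3H$. Since $\mathcal X$ has diameter at most $1$,
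$$\phi_{i+1}\le\phi_i-\frac2{i+1}\Gamma_i+\frac{4H}{(i+1)^2}.$$
Induction gives $\phi_i\le4H/i$. Multiplying the display by $i(i+1)/2$ and summing, we get
$$\sum_{i=1}^{B\tau}i\,\Gamma_i\le\sum_{i=1}^{B\tau}i\,\phi_i+2HB\tau\le6HB\tau.$$
Thus $\min_i\Gamma_i\le12H/(B\tau+1)$. The claim follows because $\Gamma_i=\max_{u\in\mathcal X}\nabla\Phi_k(q_i)^\top(q_i-u)$. ∎

Let $\mathcal G_{k-1}$ be the history just before the copy's $k$th block, and let $\mathcal G_K=\mathcal F_T$. Then $z_k,\lambda_k,w_k$ are $\mathcal G_{k-1}$-measurable. The errors
$$\xi_k=c_k-\bar g(z_k),\qquad\zeta_k=a_k-\nabla\bar g(z_k)$$
are martingale differences, each with conditional second moment at most $1/\tau$. Define $r_k(u)=\ell_k^\top(z_k-u)$.

**Lemma A.3.** *Fix $u\in\mathcal X^*$ and $\lambda\in[0,1]$, and let $D_k=\frac H2\big(\|z_k-u\|^2+(\lambda_k-\lambda)^2\big)$ and $\Psi_k=D_k+\lambda\bar g(z_k)$. On every sample path,*
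$$w_kr_k(u)+\lambda c_k\le\Psi_k-\Psi_{k+1}+\lambda_k\big(\xi_k+\zeta_k^\top(u-z_k)\big)+\delta+\varepsilon+\frac{2\bar w^2+\xi_k^2+3\|\zeta_k\|^2}H.$$

*Proof.* Write $\Delta=z_{k+1}-z_k$ and $\Delta'=\lambda_{k+1}-\lambda_k$. Lemma A.2 and (1) give
$$w_k\ell_k^\top(z_{k+1}-u)+\lambda_{k+1}\big(\hat g_k(z_{k+1})-\hat g_k(u)\big)\le\delta+H\Delta^\top(u-z_{k+1}).$$
The projection in the dual update gives
$$(\lambda-\lambda_{k+1})\,\hat g_k(z_{k+1})\le H\Delta'(\lambda-\lambda_{k+1}).$$
We add these and use $2(b-a)^\top(c-b)=\|a-c\|^2-\|b-c\|^2-\|b-a\|^2$ to obtain
$$w_k\ell_k^\top(z_{k+1}-u)+\lambda\hat g_k(z_{k+1})\le\lambda_{k+1}\hat g_k(u)+\delta+D_k-D_{k+1}-\frac H2\big(\|\Delta\|^2+\Delta'^2\big). \tag{10}$$

By convexity and $\bar g(u)\le0$, we have $\hat g_k(u)\le\xi_k+\zeta_k^\top(u-z_k)$. Since $\lambda_{k+1}=\lambda_k+\Delta'\ge0$, Young's inequality yields
$$\lambda_{k+1}\hat g_k(u)\le\lambda_k\big(\xi_k+\zeta_k^\top(u-z_k)\big)+\frac H2\Delta'^2+\frac{\xi_k^2+\|\zeta_k\|^2}H.$$
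Next, (9) implies
$$\hat g_k(z_{k+1})\ge c_k+\bar g(z_{k+1})-\bar g(z_k)-\frac H4\|\Delta\|^2-\varepsilon-\|\zeta_k\|\|\Delta\|.$$
We also have $\ell_k^\top(z_{k+1}-u)\ge r_k(u)-\|\Delta\|$.

Substitute these three bounds into (10). The terms in $\Delta'$ cancel. The terms in $\Delta$ on the right-hand side total at most
$$(w_k+\|\zeta_k\|)\|\Delta\|-\frac H4\|\Delta\|^2\le\frac{(w_k+\|\zeta_k\|)^2}H\le\frac{2\bar w^2+2\|\zeta_k\|^2}H,$$
which proves the lemma. ∎

**Proof of Theorem 1.** Sum Lemma A.3 over $I_j$. Since $\Psi_k\in[-1,H+1]$, the telescoping terms contribute at most $3H$ when $N>j$, and nothing otherwise. The only other dependence on $(u,\lambda)$ in the bound is through
$$u^\top\sum_{k\in I_j}\lambda_k\zeta_k\le\frac12\Big\|\sum_{k\in I_j}\lambda_k\zeta_k\Big\|.$$
By Lemma A.1, the left-hand side of (2) is therefore at most
$$P_j\Big(3H+\frac12\sqrt{\frac K\tau}+K\delta+K\varepsilon+\frac{2K\bar w^2}H+\frac{4K}{\tau H}\Big).$$
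By (8), the six terms are at most $3H$, $H/2$, $6H$, $2H$, $H$, and $2H$. Hence (2) holds with $A=15H$.

By convexity, the regret of the copy is at most $\tau\max_u\sum_kr_k(u)$. As $2^N\ge2$, Lemma 4.1 bounds its expectation by
$$\tau A/\bar w=15\tau\kappa\le30\,T^{3/4}B^{-1/4}.$$
Since $r_k\ge-1$, inequality (3) also gives $\mathbb E[2^N]\le3+K\bar w/A\le3+T$. Jensen's inequality then yields $\mathbb E[N]\le\log_2(3+T)$. The violation of the copy is $\tau\sum_kc_k\le75H\tau N$.

Fewer than $2\tau\le4\sqrt{T/B}$ rounds belong to neither copy, and each adds at most $1$ to the regret and to the violation. This also covers the case $K=0$. Adding the contributions gives the regret bound and
$$\mathbb E\big[[\operatorname{violation}(T)]_+\big]\le150H\tau\log_2(3+T)+2\tau.$$
Finally, $H\tau\le2(1+2L)\sqrt T$ in the smooth case, and $H\tau\le2T^{3/4}B^{-1/4}$ in the non-smooth case. ∎

## Appendix B: Performance Analysis of Algorithm 2

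### B.1 The Auxiliary Sequence

The quantities $x_t,y_t,\lambda_t,w_t$ are $\mathcal F_{t-1}$-measurable, and $c_t\in[-1,1]^2$. In this appendix, let
$$\xi_t=g_t(y_t)-\bar g(y_t),\qquad\zeta_t=a_t-\nabla\bar g(y_t).$$
These are martingale differences with conditional second moments at most $1$. Define
$$r_t(u)=(\ell_t+\rho e_t)^\top(y_t-u)-\frac\rho2\|e_t\|^2.$$

**Lemma B.1.** *Let $0\le\rho\le\sqrt T$, and let $(\ell_t)$ be any adapted sequence with $\|\ell_t\|\le1$. For every $n\le T$, the first $n$ rounds satisfy (2) with $A=9\sqrt T$, and their number of phases satisfies $\mathbb E[N]\le\log_2(3+T)$.*

*Proof.* Fix $u\in\mathcal X^*$ and $\lambda\in[0,1]^2$. Convexity and $\bar g(u)\le0$ give
$$g_t(y_t)\le a_t^\top(y_t-u)+\xi_t+\zeta_t^\top(u-y_t).$$
Optimality of the oracle answers gives $h_t\le-\bar p_t^\top(y_t-u)$. Therefore,
$$w_t(\ell_t+\rho e_t)^\top(y_t-u)+\lambda_t^\top c_t\le G_t^\top(y_t-u)+\lambda_{t,1}\big(\xi_t+\zeta_t^\top(u-y_t)\big).$$

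Let $\Psi_t=(\|y_t-u\|^2+\|\lambda_t-\lambda\|^2)/(2\eta)\in[0,3\sqrt T]$. Since projections are nonexpansive,
$$G_t^\top(y_t-u)+(\lambda-\lambda_t)^\top c_t\le\Psi_t-\Psi_{t+1}+\frac\eta2\big(\|G_t\|^2+\|c_t\|^2\big).$$
We have $\|G_t\|\le3+w_t\rho\|e_t\|$, $\|c_t\|^2\le2$, and $\eta w_t\rho\le1/2$. So the last term is at most $10\eta+\frac12w_t\rho\|e_t\|^2$. Combining these inequalities,
$$w_tr_t(u)+\lambda^\top c_t\le\Psi_t-\Psi_{t+1}+10\eta+\lambda_{t,1}\big(\xi_t+\zeta_t^\top(u-y_t)\big).$$
Sum over $I_j$, maximize over $(u,\lambda)$, and apply Lemma A.1. The left-hand side of (2) is at most $(3+5+\frac12)\sqrt T\,P_j\le AP_j$.

Lastly, $|r_t(u)|\le3\sqrt T$. Hence (3) gives $\mathbb E[2^N]\le3+T$, and Jensen's inequality completes the proof. ∎

### B.2 The Moving Averages

For $s\le t\le T$, define the deterministic weights
$$\pi_{t,s}=\frac1{m_s}\prod_{i=s+1}^t\Big(1-\frac1{m_i}\Big),\qquad\theta_s=\sum_{t=s}^T\pi_{t,s}.$$
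Since $m_1=1$, we have $\sum_s\pi_{t,s}=1$, $x_t=\sum_s\pi_{t,s}\bar v_s$, and $\bar y_t=\sum_s\pi_{t,s}y_s$.

**Lemma B.2.** *The weight $\pi_{t,s}$ is nondecreasing in $s$, and $2\ge\theta_1\ge\dots\ge\theta_T\ge0$. Consequently, if all partial sums of $\alpha_1,\dots,\alpha_T$ are at most $C\ge0$, then $\sum_t\theta_t\alpha_t\le2C$.*

*Proof.* Let $b_s=1-(m_{s+1}-m_s)$. This sequence lies in $[1/2,1]$ and is nondecreasing. For $s<t$, we have $m_s\pi_{t,s}=(m_s-b_s)\pi_{t,s+1}$, which proves the first claim. With $\theta_{T+1}=0$, it also gives
$$m_s\theta_s=1+(m_s-b_s)\theta_{s+1}.$$
We show $\theta_s\le1/b_s$ by backward induction. If $\theta_{s+1}\le1/b_{s+1}\le1/b_s$, then $m_s\theta_s\le m_s/b_s$, as needed. Moreover, $m_s(\theta_s-\theta_{s+1})=1-b_s\theta_{s+1}\ge0$. The last claim follows from
$$\sum_t\theta_t\alpha_t=\sum_t(\theta_t-\theta_{t+1})\sum_{s\le t}\alpha_s.\qquad∎$$

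**Lemma B.3.** *On every sample path,*
$$\sum_{t=1}^T\|x_t-\bar y_t\|\le\sum_{t=1}^T\theta_th_t+\frac{12T}{\sqrt{B\tau}}.$$

*Proof.* Fix $q$ with $\|q\|\le1$. Since $\|v_{s,i}-y_s\|\le1$, the update of $p$ gives
$$(q-p_{s,i})^\top(v_{s,i}-y_s)\le\frac{\|p_{s,i}-q\|^2-\|p_{s,i+1}-q\|^2}{2\sigma_s}+\frac{\sigma_s}2.$$
Let $D_s=\|p_{s,1}-q\|^2\in[0,4]$. Averaging over $i$, we obtain
$$q^\top(\bar v_s-y_s)\le h_s+\frac{\sigma_s}2+\frac{D_s-D_{s+1}}{2B\sigma_s}.$$
Multiply by $\pi_{t,s}$ and sum over $s\le t$. The ratio $\pi_{t,s}/\sigma_s$ is nondecreasing in $s$. Summation by parts therefore bounds the contribution of the last term by $4\pi_{t,t}/(2B\sigma_t)=2\sigma_t$. Maximizing over $q$ gives
$$\|x_t-\bar y_t\|\le\sum_{s\le t}\pi_{t,s}\Big(h_s+\frac{\sigma_s}2\Big)+2\sigma_t.$$
Summing over $t$ and using $\theta_s\le2$ yields the bound $\sum_t\theta_th_t+3\sum_t\sigma_t$. Since $\tau\le T$,
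$$\sum_{t=1}^T\sigma_t\le\frac1{\sqrt B}\Big(\frac T{\sqrt\tau}+2\sqrt{2T}\Big)\le\frac{4T}{\sqrt{B\tau}}.\qquad∎$$

**Lemma B.4.** *If $\rho=\sqrt{T/\tau}$, then for all $u\in\mathcal X$,*
$$\sum_{t=1}^T\ell_t^\top(\bar y_t-u)\le\sum_{t=1}^Tr_t(u)+\sqrt{T\tau}.$$

*Proof.* Substituting $y_t=\bar y_t+e_t$ gives
$$r_t(u)=\ell_t^\top(\bar y_t-u)+\Big(\ell_t^\top e_t+\frac\rho2\|e_t\|^2\Big)+\rho\,e_t^\top(\bar y_t-u).$$
The middle term is at least $-1/(2\rho)$. The averaging step implies $e_t=(m_t-1)(\bar y_t-\bar y_{t-1})$, so
$$\sum_{t=1}^Te_t^\top(\bar y_t-u)\ge\sum_{t=1}^T\frac{m_t-1}2\big(\|\bar y_t-u\|^2-\|\bar y_{t-1}-u\|^2\big)\ge-\frac\tau2.$$
The last step is summation by parts, using that $m_t-1$ is nondecreasing in $[0,\tau]$ and $\|\bar y_t-u\|\le1$. Finally, $T/(2\rho)+\rho\tau/2=\sqrt{T\tau}$. ∎

### B.3 Regret and Violation: Proof of Theorem 2

By Lemmas 4.1 and B.2,
$$\sum_t\theta_tg_t(y_t)\le10AN,\qquad\sum_t\theta_th_t\le10AN. \tag{11}$$
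Convexity gives $f_t(x_t)-f_t(u)\le\ell_t^\top(\bar y_t-u)+\|x_t-\bar y_t\|$. Hence Lemmas B.3 and B.4 imply
$$\operatorname{regret}(T)\le\max_{u\in\mathcal X^*}\sum_tr_t(u)+10AN+\sqrt{T\tau}+\frac{12T}{\sqrt{B\tau}}.$$
By Lemma B.1 and (3), the first two terms have expectation at most $A(3+\mathbb E[10N-2^N])$. Since $10N-2^N\le24$ for every positive integer $N$,
$$\mathbb E[\operatorname{regret}(T)]\le243\sqrt T+\sqrt{T\tau}+\frac{12T}{\sqrt{B\tau}}.$$

For the violation, $\bar g$ is convex and $1$-Lipschitz on $\mathcal Y$, so
$$\bar g(x_t)\le\sum_{s\le t}\pi_{t,s}\bar g(y_s)+\|x_t-\bar y_t\|.$$
Sum over $t$, write $\bar g(y_t)=g_t(y_t)-\xi_t$, and apply Lemma B.3 and (11). This gives
$$\operatorname{violation}(T)\le20AN+\frac{12T}{\sqrt{B\tau}}+\sum_t\big(g_t(x_t)-\bar g(x_t)-\theta_t\xi_t\big).$$
The last sum consists of martingale differences and has $L^2$ norm at most $3\sqrt T$. By Lemma B.1,
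$$\mathbb E\big[[\operatorname{violation}(T)]_+\big]\le180\sqrt T\log_2(3+T)+\frac{12T}{\sqrt{B\tau}}+3\sqrt T. \tag{12}$$

For $R$ in the stated range, we have $1\le R^2/T\le T$. With $\tau=\lceil R^2/T\rceil$, it follows that $\sqrt{T\tau}\le\sqrt2R$ and $T/\sqrt{B\tau}\le T^{3/2}/(R\sqrt B)\le R$. This proves the last assertion. ∎

## Appendix C: Analysis for Stochastic Loss Functions

Lemmas B.1–B.3 and inequality (12) remain valid under (7). For $\Lambda\ge0$, let
$$F_\Lambda(x)=\bar f(x)-\bar f(x^*)+\Lambda\bar g(x).$$

**Lemma C.1.** *For every $\Lambda\ge0$, we have $\mathbb E\sum_tF_\Lambda(x_t)=O\big((1+\Lambda)\log(2+\Lambda)\sqrt T\big)$.*

*Proof.* The function $F_\Lambda$ is convex and $(1+\Lambda)$-Lipschitz on $\mathcal Y$. Jensen's inequality and Lemma B.3 give
$$\mathbb E\sum_tF_\Lambda(x_t)\le\sum_t\theta_t\alpha_t+12(1+\Lambda)\sqrt T,\qquad\alpha_t=\mathbb E\big[F_\Lambda(y_t)+(1+\Lambda)h_t\big].$$
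Under (7), $f_t(y_t)-f_t(x^*)\le r_t(x^*)$. Since $y_t$ is $\mathcal F_{t-1}$-measurable,
$$\alpha_t\le\mathbb E\big[r_t(x^*)+\Lambda g_t(y_t)+(1+\Lambda)h_t\big].$$
Let $a=5+10\Lambda$, and let $N_n$ be the number of phases in the first $n$ rounds. Lemmas B.1 and 4.1, applied to these rounds, yield
$$\sum_{t\le n}\alpha_t\le A\big(3+\mathbb E[aN_n-2^{N_n}]\big)\le A(3+a\log_2a).$$
The last step uses $s\le2^s$ with $s=N_n-\log_2a$. Lemma B.2 now gives $\sum_t\theta_t\alpha_t\le2A(3+a\log_2a)$. ∎

**Proof of Theorem 3.** Lemma C.1 with $\Lambda=0$ gives $\mathbb E\sum_tf_t(x_t)\le T\bar f(x^*)+O(\sqrt T)$.

It remains to compare $x^*$ with the best point in hindsight. For the analysis only, let $u_t$ be the iterates of projected online gradient descent on $\mathcal X^*$ with step size $1/\sqrt T$. For $1$-Lipschitz convex losses on a set of diameter at most $1$, this method has regret at most $\sqrt T$ on every sequence [22]. Thus
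$$T\bar f(x^*)\le\mathbb E\sum_t\bar f(u_t)=\mathbb E\sum_tf_t(u_t)\le\mathbb E\min_{u\in\mathcal X^*}\sum_tf_t(u)+\sqrt T,$$
and the regret bound follows. The first violation bound is (12).

Under (6), take $\Lambda=2\lambda^*+1$, so that $F_\Lambda\ge(1+\lambda^*)\bar g$ on $\mathcal X$. Then
$$(1+\lambda^*)\,\mathbb E[\operatorname{violation}(T)]\le\mathbb E\sum_tF_\Lambda(x_t),$$
and Lemma C.1 completes the proof. ∎

## Appendix D: Analysis of the Lower Bounds

We adapt the cube-and-simplex construction of Aggarwal [13], including his argument that feasibility confines the decisions to the hull of the oracle answers. We move his norm penalty from the loss to the constraint and leave the number of blocks free.

Fix an integer $1\le K\le T$, and let $m=\lceil8\ln(2KQ)\rceil$ and $n=8Q$. Write points as $x=(z_1,\dots,z_K,y)\in(\mathbb R^m)^K\times\mathbb R^n$. With $\mathbf e_i$ the standard basis vectors, define
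$$\mathcal V=\Big\{\tfrac13\big(s/\sqrt{Km},\ \mathbf e_i\big):\ s\in\{-1,1\}^{Km},\ 1\le i\le n\Big\},\qquad\mathcal X=\operatorname{conv}(\{0\}\cup\mathcal V)\subseteq\mathcal Y.$$
The oracle returns the first minimizer in a fixed ordering of $\{0\}\cup\mathcal V$.

Draw independent uniform sign vectors $\epsilon_1,\dots,\epsilon_K\in\{-1,1\}^m$, and write $\epsilon$ for their concatenation. Divide the initial rounds into $K$ blocks of length $\lfloor T/K\rfloor$. For $t$ in block $k$, set
$$\varphi_t(x)=-\frac{\epsilon_k^\top z_k}{\sqrt m},$$
and set $\varphi_t=0$ in the remaining rounds. Also define
$$\psi(x)=\Big[\|y\|-\frac1{3\sqrt n}\Big]_+,\qquad u=\tfrac13\big(\epsilon/\sqrt{Km},\ \mathbf 1/n\big)\in\mathcal X.$$
These functions are convex and $1$-Lipschitz, and $\psi(0)=\psi(u)=0$. The point $u$ minimizes every $\varphi_t$ over $\mathcal X$, with value $-1/(3\sqrt K)$ within the blocks.

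We use two families of instances, both satisfying Assumptions 1 and 2:
$$\text{(I)}\ \ f_t=\varphi_t,\ \ g_t=\psi;\qquad\qquad\text{(II)}\ \ f_t=(\varphi_t+\psi)/2,\ \ g_t=0.$$

**Lemma D.1.** *In either family, almost surely, each $x_t$ is a convex combination of $0$ and the oracle answers received before $x_t$ is played.*

*Proof.* For $S\subseteq\mathcal V$, let $\mathcal X_S=\operatorname{conv}(\{0\}\cup S)$. With the same functions and the induced ordering, this is a valid instance, because $0$ satisfies the constraint. There are finitely many pairs $(S,\epsilon)$. So for almost every random seed, the algorithm plays in the domain on all of these instances.

Fix such a seed, and let $S$ be the set of nonzero answers received on $\mathcal X$ before $x_t$ is played. Each answer received so far is also the first minimizer in $\{0\}\cup S$. By induction over the calls, the run on $\mathcal X_S$ is identical up to and including $x_t$. Hence $x_t\in\mathcal X_S$. ∎

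**Lemma D.2.** *In either family, some fixed choice of the signs satisfies*
$$\mathbb E\sum_{t=1}^T\Big(2\sqrt K\big(\varphi_t(x_t)-\varphi_t(u)\big)+\sqrt{2Q/K}\,\psi(x_t)\Big)\ge\frac T{48}. \tag{13}$$

*Proof.* Call an answer *old for block $k$* if it is received before the first loss of that block is revealed. The old answers are independent of $\epsilon_k$. For a fixed $s_k\in\{-1,1\}^m$, Hoeffding's inequality gives
$$\mathbb P(\epsilon_k^\top s_k>m/2)\le e^{-m/8}\le\frac1{2KQ}.$$
By a union bound, the following holds with probability at least $1/2$: for every block $k$ and every $t$ in it, each old answer $v$ satisfies $\varphi_t(v)\ge-1/(6\sqrt K)$. The point $0$ satisfies this too. We work on this event.

Let $n_k$ count the calls made after the first loss of block $k$ is revealed and before the last decision of that block. Since $\sum_kn_k\le Q$, at least $K/2$ blocks have $n_k\le2Q/K$. These blocks contain at least $T/4$ rounds.

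Fix such a round $t$, in block $k$. In the representation of Lemma D.1, let $\alpha$ be the total weight on nonzero answers that are not old. Then
$$2\sqrt K\big(\varphi_t(x_t)-\varphi_t(u)\big)\ge\frac{1-\alpha}3.$$
The $y$-part of $x_t$ is nonnegative and has mass at least $\alpha/3$ on a set of at most $2Q/K$ coordinates. By Cauchy–Schwarz,
$$\sqrt{2Q/K}\,\psi(x_t)\ge\frac\alpha3-\frac13\sqrt{\frac{2Q}{Kn}}\ge\frac\alpha3-\frac16.$$
So the summand in (13) is at least $1/6$ in this round.

Every summand is nonnegative, also outside the event above. The expectation over the signs and the seed is therefore at least $\frac12\cdot\frac T4\cdot\frac16=\frac T{48}$. Some fixed choice of the signs attains at least this average. ∎

**Proof of Theorem 4.** (a) Use family (II) with $K=\lceil\sqrt Q\rceil\le T$. Then $\sqrt{2Q/K}\le2\sqrt K$, so the left-hand side of (13) is at most $4\sqrt K\,R$. Since $K\le2\sqrt Q$, we obtain $R\ge T/(192\sqrt2\,Q^{1/4})\ge T/(272\,Q^{1/4})$.

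(b) Use family (I) with $K=\lfloor(T/(192R))^2\rfloor$, which lies in $[1,T]$. Since $u\in\mathcal X^*$, the terms involving $\varphi_t$ contribute at most $2\sqrt K\,R\le T/96$ to (13). Using $K\ge\frac12(T/(192R))^2$, we conclude that
$$\mathbb E[\operatorname{violation}(T)]\ge\frac T{96}\sqrt{\frac K{2Q}}\ge\frac{T^2}{192^2\,R\sqrt Q}.$$

(c) Take $\mathcal X=[0,1/2]$, $f_t(x)=-x$, and $g_t(x)=\omega_tx$ with $\omega_t\in\{-1,1\}$. Let $\omega_t$ have mean $0$ under $\mathbb P_0$ and mean $\mu=1/(4\sqrt T)$ under $\mathbb P_1$. Under $\mathbb P_0$ every point is feasible, so the regret bound gives $\mathbb E_0\sum_tx_t\ge T/2-R\ge3T/8$.

The Kullback–Leibler divergence of $\mathbb P_1$ from $\mathbb P_0$ is at most $T\mu^2=1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $\sum_tx_t\in[0,T/2]$, it follows that $\mathbb E_1\sum_tx_t\ge T/4$. Therefore,
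$$\mathbb E_1[\operatorname{violation}(T)]=\mu\,\mathbb E_1\sum_tx_t\ge\frac{\sqrt T}{16}.\qquad∎$$
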